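# How close is the Bayesian perceptron to the boundary of the version space?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the margin of the Bayesian perceptron, the barycenter of the version space. We assume a noiseless teacher of uniformly random direction and $\alpha N$ patterns with i.i.d. standardized sub-Gaussian components (binary or Gaussian, for instance), with $\alpha$ fixed and $N\to\infty$. We prove that the margin vanishes like $A(\alpha)/\sqrt{2\ln N}$, with explicit $A$ and Gumbel fluctuations. The same holds for the minimizer of the optimal cost function, whose stabilities agree one by one with those of the barycenter. Demanding a margin $s>1$ times larger raises the best expected generalization error by $N^{-1/s^2+o(1)}$. The largest half-space depth in the version space tends to $1/e$, the smallest value that convexity allows.

## I. INTRODUCTION

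A perceptron with weights $w\in\mathbb R^N$ gives the label $\mathrm{sign}(w\cdot\xi)$ to a pattern $\xi$. Suppose it is trained on $P=\alpha N$ patterns $\xi^\mu$, whose labels $\tau^\mu$ come from a teacher perceptron. The *stability* of pattern $\mu$ is $\tau^\mu\xi^\mu\cdot w/|w|$, and the smallest stability is the *margin*. The weights with nonnegative margin form the *version space*, and the margin measures their distance to its boundary.

Different points of this space generalize differently. At large $\alpha$, a random point has error $0.625/\alpha$ [1], whereas the Bayesian optimum is $0.442/\alpha$ [2]. Watkin showed that the barycenter reaches the optimum [3], and Kinouchi and Caticha found a cost function whose minimizer also does [4]. Buhot, Torres Moreno and Gordon [5] computed the distribution of stabilities of this minimizer by the replica method and found that it extends down to zero. They concluded that the optimal student is near the boundary, and suggested that the version space is very far from spherical.

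Much of the theory has since been proved, including the Bayesian error [6], its attainment by an optimized loss [7], and the margin and error of the maximal stability perceptron (MSP) [8]. Recent work gives finite-dimensional posterior marginals for smooth likelihoods [9] and large deviations of the error among interpolators [10]. These results do not give the margin of the barycenter. Even knowing its direction up to $o(1)$ is not enough, because a rotation by an angle $N^{-1/2}$ can change one stability by order one. Concerning the shape of the space, there is replica evidence of anisotropy in the negative perceptron [11]. It is also known that, on any input, at least a fraction $1/e$ of the version space agrees with the barycenter [12].

In this paper we ask how close to the boundary the Bayesian perceptron is, and what it costs to move it away. We find the limit law of its margin (Theorem 3) and the asymptotic price of a larger vanishing margin (Theorem 4). We then show that, for a typical training set, no perceptron improves asymptotically on the fraction $1/e$ (Theorem 5).

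We use the cavity method, applied to Bayesian learning by Opper and Winther [13] and made rigorous for the storage problem in [14]. The main task is to control *relative* errors on events of probability $1/N$. Gaussian approximation of random marginals with relative error is in the spirit of Sodin [15]. For the cost function we use El Karoui's leave-one-out expansion [16].

## II. THEORETICAL RESULTS

Fix $\alpha>0$ and let $P=\lfloor\alpha N\rfloor$. The $\xi_i^\mu$ are i.i.d. with a fixed sub-Gaussian law of mean zero and variance one. The teacher $v$ is an independent standard Gaussian vector. Let $X$ be the matrix with rows $x_\mu=\mathrm{sign}(v\cdot\xi^\mu)\,\xi^\mu$. The posterior law $\nu$ of $v$ is the standard Gaussian conditioned on the cone $\{w:Xw\ge0\}$. Under $\nu$, the direction is uniform on the version space and independent of the norm. We write

$$m=\int w\,d\nu,\qquad q_N=\frac{|m|^2}{N},\qquad b=\frac m{|m|},\qquad \gamma_\mu=x_\mu\cdot b .$$

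Thus $b$ is the Bayesian perceptron and the $\gamma_\mu$ are its stabilities.

Throughout, $\ell=\ln N$. Positive constants $c,C$ may change from line to line and do not depend on $N$. An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-n})$ for every $n$. By standard sub-Gaussian estimates [17], w.o.p. $\|X\|\le C\sqrt N$, all $|x_\mu|^2\ge N/2$, no two patterns are parallel, and

$$|x_\mu\cdot y|\le \ell^{2/3}|y|\quad\text{for any given } y \text{ independent of }\xi^\mu. \tag{1}$$

Let $\varphi$ be the standard normal density and $H$ its upper tail. Set

$$G(z)=\varphi(z)/H(-z),\qquad B(z)=z+G(z),$$

so that $G'=-GB$. The functions $B,B',B''$ are the first three cumulants of a variable $\mathcal N(z,1)$ conditioned to be positive. We have $0<B'<1$, and $B''$ is bounded. As $y\to\infty$,

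$$B(-y)=y^{-1}-2y^{-3}+O(y^{-5}),\qquad B'(-y)=y^{-2}+O(y^{-4}). \tag{2}$$

For $0<r<1$, put $T_r=\sqrt{(1-r)/r}$ and let $Z_r$ have density $2T_r\varphi(T_rz)H(-z)$. Symmetrizing in $z$ gives, with $Y$ standard normal,

$$\Psi(r)\equiv\mathbb E\,(GB)(Z_r)=\mathbb E\,[G(Y/T_r)\,G(-Y/T_r)].$$

Since $(\ln G)''=-B'<0$, the even function $G(z)G(-z)$ decreases with $|z|$. So $\Psi$ decreases from $2/\pi$ to $0$, and

$$q=\alpha\Psi(q) \tag{3}$$

has a unique root in $(0,1)$. This is Eq. (15a) of [5], with $q=\mathcal R^2$. We put

$$T=T_q,\qquad A=\frac{\sqrt{1-q}}{q},\qquad F(\kappa)=\Pr\{TB(Z_q)\le\kappa\}.$$

The density $F'$ is the distribution of stabilities predicted in [5]. As $y\to\infty$, we have $\Pr(Z_q\le-y)\sim (Tq/\pi y^2)e^{-y^2/2q}$. By (2), $\kappa=TB(-y)$ means $y^2=T^2/\kappa^2-4+o(1)$. Hence

$$F(\kappa)\sim\frac{T e^{2/q}}{\pi A^2}\,\kappa^2\,e^{-A^2/2\kappa^2}\qquad(\kappa\to0). \tag{4}$$

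We shall prove that the $\gamma_\mu$ behave as independent samples from $F$, even far into this tail. We need two lemmas.

Put $L=N^{0.05}$ and $f_y(s)=1/(1+e^{-L(s-y)})$. Then $|f_y^{(j)}|\le L^jf_y$ for $j\le3$, and with $\eta=L^{-1/2}$,

$$f_{y+\eta}(s)-e^{-\sqrt L}\le \mathbf 1_{s>y}\le\mathbf 1_{s\ge y}\le f_{y-\eta}(s)+e^{-\sqrt L}. \tag{5}$$

**Lemma 1.** *Let $d\le2$ and $f(s)=\prod_{j\le d}f_{y_j}(\pm s_j)$. If $a_1,\dots,a_N\in\mathbb R^d$ have norms at most $N^{-0.45}$, then replacing the $\xi_i$ by standard normal variables changes $\mathbb Ef(\sum_i\xi_ia_i)$ by a factor $1+O(N^{-0.2})$.*

*Proof.* We follow Lindeberg and replace one variable at a time. The function $\ln f$ is $CL$-Lipschitz. Hence the third-order Taylor remainder of $\mathbb Ef(s+\xi_ia_i)$ is $O(L^3|a_i|^3)f(s)$, while the expectation itself is at least $cf(s)$. The terms of lower order do not depend on the law of $\xi_i$. Each replacement therefore costs a factor $1+O(N^{-1.2})$. ∎

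Let $\nu'$ be the standard Gaussian conditioned on a convex cone, and $m'$ its mean. Every 1-Lipschitz function $g$ satisfies [18]

$$\nu'\big(e^{s(g-\nu'(g))}\big)\le e^{s^2/2}\qquad(s\in\mathbb R). \tag{6}$$

For a unit vector $n$, this gives $\nu'(e^{[n\cdot(w-m')]^2/4})\le\sqrt2$. If $0\le f\le1$ and $Q=\nu'(f)$, Jensen's inequality for $f\,d\nu'/Q$ then yields

$$\nu'\big(f\,[n\cdot(w-m')]^2\big)\le4Q\ln(e/Q). \tag{7}$$

Since $\nu'(|w|^2)=N$, we also have $\nu'(|w-m'|^2)=N\sigma^2$, where $\sigma^2=1-|m'|^2/N$.

**Lemma 2.** *Suppose $\sigma\ge c$. Let $\xi$ be a pattern independent of the cone, and put $u=(w-m')/(\sigma\sqrt N)$. Then w.o.p., uniformly in the cone and for both signs,*

$$\nu'(\pm\,\xi\cdot u\ge y)=H(y)\,[1+O(N^{-c})]\quad\text{for all }|y|\le3\ell .$$

*Proof.* As $-\xi$ satisfies the same assumptions as $\xi$, we treat the plus sign. Fix $|y|\le4\ell$ and let $Q(\xi)=\nu'(f_y(\xi\cdot u))$.

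By (6), outside a set of $\nu'$-measure $e^{-N^c}$ we have $|u|=1+O(N^{-1/4})$ and $\max_i|u_i|\le N^{-0.45}$. Errors of size $e^{-N^c}$ are negligible against $H(y)\ge e^{-C\ell^2}$. Lemma 1 and (5) thus give

$$\mathbb EQ=H(y)[1+O(N^{-c})]. \tag{8}$$

To show that $Q$ concentrates, put $J=\ln(e/Q)\ge1$ and $\Lambda=\ln J$. By (7) and Cauchy–Schwarz, the derivatives in any unit direction obey

$$|\partial Q|\le CLQ\sqrt{J/N},\qquad|\partial^2Q|\le CL^2QJ/N .$$

Hence $|\nabla\Lambda|\le CL/\sqrt N$ and $|\partial_i^2\Lambda|\le CL^2/N$ everywhere. Let $\Lambda_i$ be the value of $\Lambda$ when $\xi_i$ is replaced by an independent copy $\xi_i'$. Taylor's formula gives

$$\Sigma^2\equiv\sum_i(\Lambda-\Lambda_i)^2\le CL^4N^{-1}\big(1+\max_i|\xi_i-\xi_i'|^4\big).$$

For any function of independent variables and any $k\ge2$, one has $\|\Lambda-\mathbb E\Lambda\|_k\le C\sqrt k\,\|\Sigma\|_k$ [19]. With $k=N^{0.01}$, the right side is at most $Ck^{3/2}N^{-0.4}$. So $|\Lambda-\mathbb E\Lambda|\le N^{-1/3}$ except with probability $e^{-k}$.

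On this event $J=J_0[1+O(N^{-1/3})]$, where $J_0=e^{\mathbb E\Lambda}$. Therefore $\mathbb EQ\le e^{1-J_0/2}+e^{-k}$, and (8) forces $J_0=O(\ell^2)$. It follows that $Q=e^{1-J_0}[1+O(\ell^2N^{-1/3})]$ on the event, and that $\mathbb EQ$ obeys the same estimate. Thus $Q$ itself satisfies (8) w.o.p. A union bound over a grid of mesh $\eta$, together with (5), ends the proof. ∎

**Theorem 1.** *There is $c_0>0$ such that $\mathcal A=\{|q_N-q|\le N^{-c_0}\}$ holds w.h.p. For fixed $k$ and $n$, uniformly in $\kappa_1,\dots,\kappa_k\in(0,1]$,*

$$\Pr(\mathcal A,\ \gamma_1\le\kappa_1,\dots,\gamma_k\le\kappa_k)=[1+o(1)]\prod_{\mu\le k}F(\kappa_\mu)+O(N^{-n}). \tag{9}$$

*Proof.* For a set $I$ of bounded size, let $\nu_I$ be the posterior without the examples in $I$, and $m_I$ its mean. Put

$$q_I=\frac{|m_I|^2}N,\qquad\sigma_I^2=1-q_I,\qquad z_\mu^I=\frac{x_\mu\cdot m_I}{\sigma_I\sqrt N}\quad(\mu\in I).$$

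For $I=\{\mu\}$ we write $\nu_\mu,m_\mu,\sigma_\mu,z_\mu$.

*Step 1: w.o.p. $c\le q_I\le1-c$.* Given the patterns, each labeling occurs with probability equal to the Gaussian measure $\mathcal Z$ of its cone. There are at most $2^P$ labelings, so $\mathcal Z\ge 2^{-P}e^{-N}$ w.o.p. The entropy of $\nu_I$ equals $\ln\mathcal Z+\frac N2\ln(2\pi e)$ and is at most $\frac N2\ln(2\pi e\sigma_I^2)$. Hence $\sigma_I\ge\mathcal Z^{1/N}\ge c$.

Next let $y=\sum_{\mu\notin I}x_\mu$. W.o.p. $|y|\le CN$. Given $v$, the variables $|\xi^\mu\cdot v|/|v|$ are independent and sub-Gaussian with second moment one, so their means are at least $c$. Thus $y\cdot v\ge cN^{3/2}$ w.o.p. Given the retained examples, $v$ has law $\nu_I$, so (6) gives $|y\cdot(v-m_I)|\le\ell|y|$ w.o.p. Therefore $|m_I|\ge c\sqrt N$.

*Step 2: adding a pattern.* By (1), $|z_\mu^I|\le\ell$ w.o.p. Lemma 2 then shows that $\{x_\mu\cdot w\ge0\}$ has $\nu_I$-measure at least $e^{-C\ell^2}$. By (7), adding this constraint moves the mean by $O(\ell)$. Iterating, and applying (1) to $m_\mu-m_I$, we get w.o.p.

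$$|m-m_I|=O(\ell),\qquad q_N-q_I=O(\ell N^{-1/2}),\qquad z_\mu-z_\mu^I=O(\ell^2N^{-1/2}). \tag{10}$$

Write $x_\mu\cdot w/\sqrt N=\sigma_\mu(S+z_\mu)$ and $H_\mu(y)=\nu_\mu(S\ge y)$. The measure $\nu$ is $\nu_\mu$ conditioned on $S\ge-z_\mu$. By Lemma 2, w.o.p.

$$\ln H_\mu(y)=\ln H(y)+O(N^{-c})\qquad(|y|\le3\ell). \tag{11}$$

By Prékopa's theorem, $\ln H_\mu$ is concave. Difference quotients of step $N^{-c/2}$ therefore give $-(\ln H_\mu)'(y)=G(-y)+O(N^{-c/2})$ for $|y|\le2\ell$. Concavity also gives $\int_{2\ell}^\infty H_\mu\le H_\mu(2\ell)$. Hence, for $|y|\le\ell$,

$$\frac1{H_\mu(y)}\int_y^\infty H_\mu=B(-y)+O(N^{-c}).$$

Let $h_\mu$ be the mean of $x_\mu\cdot w/\sqrt N$ under $\nu$, and $p_\mu$ its density at $0^+$. Taking $y=-z_\mu$, we obtain w.o.p. for all $\mu$

$$h_\mu=\sigma_\mu B(z_\mu)+O(N^{-c}),\qquad p_\mu=G(z_\mu)/\sigma_\mu+O(N^{-c}). \tag{12}$$

*Step 3: the law of the cavity fields.* Let $\mathcal F_I$ be generated by $v$ and the patterns outside $I$. Given $\mathcal F_I$, the $z_\mu^I$ are i.i.d. Each has the form $\mathrm{sign}(S_1)S_2$, where

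$$S_1=\xi\cdot v/\sqrt N,\qquad S_2=\xi\cdot m_I/(\sigma_I\sqrt N).$$

The coordinates of $m_I$ are conditional expectations of those of $v$, and hence are sub-Gaussian. So w.o.p. all coordinates of both vectors are at most $\ell$ in absolute value. By (6), w.o.p. the conditional covariance of $(S_1,S_2)$ is

$$\begin{pmatrix}1&q_I/\sigma_I\\ q_I/\sigma_I&q_I/\sigma_I^2\end{pmatrix}+O(\ell N^{-1/2}).$$

This matrix is uniformly nondegenerate by Step 1. For a Gaussian pair with the leading covariance, $\mathrm{sign}(S_1)S_2$ has the law of $Z_{q_I}$.

The event $\{z_\mu^I\le y\}$ is a union of two quadrants. For $|y|\le\ell$, their Gaussian probabilities exceed $e^{-C\ell^2}$. Polynomially small changes of the corner or of the covariance produce polynomially small relative changes of these probabilities, as one sees by comparing densities on a disc of radius $\ell^2$. Lemma 1 and (5) therefore give, w.o.p.,

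$$\Pr(z_\mu^I\le y\mid\mathcal F_I)=[1+O(N^{-c})]\Pr(Z_r\le y)\big|_{r=q_I}\qquad(|y|\le\ell). \tag{13}$$

*Step 4: the overlap.* The divergence theorem, applied to the Gaussian density on the cone, expresses the mean as a sum over the faces:

$$m=N^{-1/2}\sum_\mu p_\mu x_\mu. \tag{14}$$

Taking the scalar product with $m$ and using (12), we find w.o.p.

$$q_N=\frac1N\sum_\mu p_\mu h_\mu=\frac1N\sum_\mu(GB)(z_\mu)+O(N^{-c}).$$

Let $\Delta_\mu=(GB)(z_\mu)-\Psi(q_N)$, and recall that $GB=1-B'$ is bounded and Lipschitz. By (10) with $I=\{1,2\}$, we may replace $z_\mu,q_N$ by $z_\mu^I,q_I$ in $\mathbb E\Delta_1\Delta_2$, at a cost $O(N^{-c})$. Conditional independence and (13) then give $\mathbb E\Delta_1\Delta_2=O(N^{-c})$.

By Chebyshev's inequality, $q_N-\alpha\Psi(q_N)=O(N^{-c})$ w.h.p. The function $r-\alpha\Psi(r)$ has slope at least one. Hence $|q_N-q|\le N^{-2c_0}$ w.h.p. for some $0<c_0<1/4$.

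*Step 5: factorization.* On $\mathcal A$, (10) and (12) give w.o.p.

$$\gamma_\mu=h_\mu/\sqrt{q_N}=TB(z_\mu^I)+O(N^{-c})\qquad(\mu\in I). \tag{15}$$

Take $I=\{1,\dots,k\}$. W.o.p., $\mathcal A$ lies between the two events $\{|q_I-q|\le2^{\pm1}N^{-c_0}\}$, which belong to $\mathcal F_I$ and hold w.h.p.

If all $\kappa_\mu\ge\ell^{-2/3}$, then $|B^{-1}(\kappa_\mu/T)|\le C\ell^{2/3}$. Errors $O(N^{-c})$ in $\kappa_\mu$ and $q_I$ then change (13) by a factor $1+o(1)$, and conditioning on $\mathcal F_I$ proves (9). If some $\kappa_\mu<\ell^{-2/3}$, both sides of (9) are $O(N^{-n})$ by monotonicity and (4). ∎

We now turn to the student simulated in [5]. It is the unit vector $w^*$ minimizing $\sum_\mu V(x_\mu\cdot w)$, where the optimal potential is given by

$$V'(TB(z))=-TG(z),\qquad V=+\infty\ \text{ on }(-\infty,0].$$

**Theorem 2.** *W.h.p. $w^*$ is unique, $|w^*-b|\le N^{-c}$, and $\max_\mu|x_\mu\cdot w^*-\gamma_\mu|\le N^{-c}$.*

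*Proof.* Let $\psi=-V'/(1-q)$ on $[TB(-2\ell),\infty)$, and continue it to the left along its tangent. This function is positive and decreasing. By (2), $|\psi'|\le C\ell^2$ and $\psi'$ is $\ell^C$-Lipschitz. Put $b_\mu=m_\mu/|m_\mu|$. Equations (12), (14) and (15) give w.h.p., for all $\mu$,

$$|b-N^{-1}X^{\mathsf T}\psi(Xb)|=O(N^{-c}),\qquad\gamma_\mu-(1-q)\psi(\gamma_\mu)=x_\mu\cdot b_\mu+O(N^{-c}). \tag{16}$$

For $\lambda\in[1/2,2]$, consider the map

$$\Phi(u)=\lambda u-N^{-1}X^{\mathsf T}\psi(Xu).$$

Its Jacobian $M$ is symmetric, with $1/2\le M\le C\ell^2$. So $\Phi$ has a unique zero $u_\lambda$, and $|u-u_\lambda|\le2|\Phi(u)|$ for every $u$. In particular $|u_1-b|=O(N^{-c})$. From $du_\lambda/d\lambda=-M^{-1}u_\lambda$ we get $d\ln|u_\lambda|/d\lambda\le-c\ell^{-2}$. Hence there is $\lambda^*=1+O(N^{-c})$ such that

$$|u_{\lambda^*}|=1,\qquad|u_{\lambda^*}-b|=O(N^{-c}).$$

The next estimates hold w.o.p., simultaneously for all $\mu$ and all $\lambda$ in a grid of mesh $1/N$. Let $u=u_\lambda$. Let $u'$ be the zero obtained without pattern $\mu$, and $M_\mu$ the corresponding Jacobian at $u'$. Both are independent of $\xi^\mu$, and $|u'|\le C\psi(0)\le\ell^C$. Put $\chi_\mu=x_\mu\cdot M_\mu^{-1}x_\mu/N$, and define $a$ and $\tilde u$ by

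$$a=\psi(x_\mu\cdot u'+a\chi_\mu),\qquad\tilde u=u'+aM_\mu^{-1}x_\mu/N .$$

By (1), $0<a\le\ell^C$ and $|x_{\mu'}\cdot(\tilde u-u')|\le\ell^CN^{-1/2}$ for $\mu'\ne\mu$. In $\Phi(\tilde u)$, the term linear in $\tilde u-u'$ cancels the contribution of pattern $\mu$. What remains is $N^{-1}X^{\mathsf T}r$, with $\max_{\mu'}|r_{\mu'}|\le\ell^C/N$. Hence $|u-\tilde u|\le\ell^C/N$.

The Hanson–Wright inequality [17] gives $\chi_\mu=N^{-1}\mathrm{tr}\,M_\mu^{-1}+O(\ell N^{-1/2})$. Also, $M(u)-M_\mu$ is the sum of a rank-one matrix and a matrix of norm at most $\ell^CN^{-1/2}$. So all the $\chi_\mu$ are within $\ell^CN^{-1/2}$ of the single number $\chi=N^{-1}\mathrm{tr}\,M(u)^{-1}\in(0,2]$. With $\hat\gamma=Xu$, we have shown that

$$\hat\gamma_\mu-\chi\psi(\hat\gamma_\mu)=x_\mu\cdot u'+O(N^{-c}). \tag{17}$$

Moreover, (1) and (10) give $|x_\mu\cdot(u'-b_\mu)|\le\ell\,(|u-b|+\ell^CN^{-1/2})$.

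Now choose the grid point nearest to $\lambda^*$, so that $|u-b|=O(N^{-c})$. Combining (16) and (17),

$$[\hat\gamma_\mu-\chi\psi(\hat\gamma_\mu)]-[\gamma_\mu-\chi\psi(\gamma_\mu)]=(\chi-1+q)\,\psi(\gamma_\mu)+O(N^{-c}). \tag{18}$$

The absolute value of the left side lies between $|\hat\gamma_\mu-\gamma_\mu|$ and $C\ell^2|\hat\gamma_\mu-\gamma_\mu|$. In Euclidean norm, $|\hat\gamma-\gamma|=O(N^{1/2-c})$, while $|\psi(\gamma)|\ge c\sqrt N$ by (16). Taking norms in (18) thus gives $\chi=1-q+O(N^{-c})$. Since $\psi(\gamma_\mu)\le\ell^C$, each component of (18) now gives $\hat\gamma_\mu-\gamma_\mu=O(N^{-c})$.

Passing from the grid point to $\lambda^*$ changes each stability by $O(N^{-1/2})$. As $z_\mu\ge-\ell$, all stabilities of $u_{\lambda^*}$ lie in the range where $\psi=-V'/(1-q)$. Therefore $u_{\lambda^*}$ minimizes the strictly convex function

$$\sum_\mu V(x_\mu\cdot u)+\tfrac12N(1-q)\lambda^*|u|^2 .$$

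It has unit norm, so it is the unique minimizer of the cost on the sphere. ∎

## III. FINITE SIZE RESULTS

We first determine the distance to the boundary. Let $\kappa_N=\min_\mu\gamma_\mu$ and

$$\beta_N=\ln P-\ln\ln P+\frac2q+\ln\frac T{2\pi}.$$

**Theorem 3.** *The points $A^2/(2\gamma_\mu^2)-\beta_N$ converge in law to a Poisson process of intensity $e^{-s}ds$, and*

$$\Pr\Big(\frac{A^2}{2\kappa_N^2}-\beta_N\le s\Big)\longrightarrow\exp(-e^{-s}). \tag{19}$$

*In particular, $\kappa_N\sqrt{2\ln N}\to A$ in probability. The same statements hold for $w^*$.*

*Proof.* If $A^2/2\kappa^2=\beta_N+s$, then $PF(\kappa)\to e^{-s}$ by (4). Consider the numbers of points in finitely many disjoint intervals that are bounded below. By (9) and exchangeability, their mixed factorial moments given $\mathcal A$ converge to those of independent Poisson variables with the stated intensity. This proves the claims for $b$. The relevant stabilities are of order $\ell^{-1/2}$, so by Theorem 2 replacing $b$ with $w^*$ moves these points by $O(\ell^{3/2}N^{-c})$. ∎

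At large $\alpha$, the Bayesian error $0.442/\alpha$ corresponds to $A\approx1.39/\alpha$, and the margin of the MSP is about $1.004/\alpha$ [5]. With $N\to\infty$ taken first, the ratio of the two margins is therefore about $0.98/\sqrt{\ln N}$.

One may wonder whether another student could generalize as well while staying farther from the boundary. For a unit vector $w$, let

$$\bar\epsilon(w)=\frac1\pi\int\arccos\Big(\frac{w\cdot v}{|v|}\Big)\,d\nu(v)$$

be its expected generalization error given the training set. The next result covers vanishing margins that lie above the window (19).

**Theorem 4.** *Let $\kappa=\kappa(N)\to0$ with $PF(\kappa)\to\infty$. Then, with $o(1)$ tending to zero in probability,*

$$\min_{|w|=1,\ Xw\ge\kappa}\bar\epsilon(w)-\bar\epsilon(b)=[1+o(1)]\,\frac{\alpha e^{2/q}}{\pi^2A^6}\,\kappa^8\,e^{-A^2/2\kappa^2}. \tag{20}$$

*Proof.* We first estimate $W(\kappa)=\sum_\mu(\kappa-\gamma_\mu)_+^2$. By (4), $F(\kappa-r\kappa^3/A^2)/F(\kappa)$ tends to $e^{-r}$ and is eventually at most $2e^{-r}$ for all $r\ge0$. Hence

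$$\mathcal M_j\equiv\int_0^\kappa j(\kappa-s)^{j-1}F(s)\,ds\sim j!\,(\kappa^3/A^2)^jF(\kappa).$$

Integrating (9) shows that, given $\mathcal A$, the mean of $W$ is $[1+o(1)]P\mathcal M_2$ and its second moment is $[1+o(1)](P^2\mathcal M_2^2+P\mathcal M_4)$. Since $PF(\kappa)\to\infty$, we conclude that

$$W(\kappa)/N=[1+o(1)]D(\kappa),\qquad D(\kappa)\equiv2\alpha A^{-4}\kappa^6F(\kappa). \tag{21}$$

Let $d(\kappa)$ be the distance from $b$ to the polyhedron $\{Xw\ge\kappa\}$. The polyhedron is nonempty because $Xv>0$. By convex duality,

$$d(\kappa)=\sup_{\omega\ge0,\ |\omega|=1}\frac{[\omega\cdot(\kappa-\gamma)]_+}{|X^{\mathsf T}\omega|}.$$

If the numerator is positive, then

$$\kappa\|\omega\|_1\le\omega\cdot(2\kappa-\gamma)\le W(2\kappa)^{1/2}.$$

By (21), w.h.p. every such $\omega$ belongs to

$$\mathcal S=\{|\omega|=1,\ \|\omega\|_1\le\delta\sqrt N\},\qquad\delta=2D(2\kappa)^{1/2}/\kappa\to0 .$$

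This set is invariant under sign changes of the coordinates, so the labels can be absorbed into $\omega$. The matrix deviation inequality [17, Theorem 9.1.1] then gives, with $g$ standard Gaussian in $\mathbb R^P$ and any $t>0$,

$$\mathbb E\sup_{\mathcal S}\big||X^{\mathsf T}\omega|-\sqrt N\big|\le C\,\mathbb E\sup_{\mathcal S}|g\cdot\omega|\le Ct\delta\sqrt N+C\sqrt{P\,\mathbb E(|g_1|-t)_+^2}.$$

With $t=\delta^{-1/2}$, this is $o(\sqrt N)$. The largest numerator is $W(\kappa)^{1/2}$. Hence $d(\kappa)^2=[1+o(1)]D(\kappa)$.

Any unit vector of margin at least $\kappa$ makes an angle at least $d(\kappa)$ with $b$. Conversely, let $\kappa'=\kappa+\kappa^4$. Then $D(\kappa')\sim D(\kappa)$, and $d(\kappa')\le\kappa^3$ w.h.p. Project $b$ onto $\{Xw\ge\kappa'\}$ and normalize. The result has margin at least $\kappa$ and angle at most $\arcsin d(\kappa')$. So the smallest admissible angle is

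$$\theta_{\min}=[1+o(1)]D(\kappa)^{1/2}\ge c\,\ell^{-3/2}N^{-1/2}.$$

It remains to convert angles into errors. Let $\hat v=v/|v|$. Its posterior mean is $R_Nb$, with $R_N=|m|/\mathbb E|v|\to\sqrt q$. Let $w$ make a small angle $\theta$ with $b$. By (6), outside a set of $\nu$-measure $e^{-c\ell^2}$,

$$b\cdot\hat v=R_N+O(\ell N^{-1/2}),\qquad(w-b)\cdot\hat v=O(\theta^2+\theta\ell N^{-1/2}).$$

Expanding the arccosine gives, uniformly in $w$,

$$\bar\epsilon(w)-\bar\epsilon(b)=\frac{R_N(1-\cos\theta)}{\pi\sqrt{1-R_N^2}}+O\Big(\theta^4+\frac{\theta^2\ell}{\sqrt N}+\frac{\theta\ell^2}N+e^{-c\ell^2}\Big).$$

For angles bounded away from zero the excess is bounded away from zero, because $\pi\bar\epsilon(w)=\arccos(R_N\cos\theta)+o(1)$ uniformly. The minimum excess is therefore $[1+o(1)]D(\kappa)/(2\pi T)$, which is (20). ∎

For $\kappa=sA/\sqrt{2\ln N}$ with fixed $s>1$, the price (20) is $N^{-1/s^2+o(1)}$. Doubling the margin thus costs $N^{-1/4+o(1)}$, far more than the $1/N$ corrections measured in [5]. Any student whose expected error is within $O(1/N)$ of $\bar\epsilon(b)$ has margin at most $[1+o(1)]A/\sqrt{2\ln N}$, however it was trained.

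The nearest faces also give information on the shape of the version space. Following [12], define the *depth* of a unit vector by

$$\mathrm{dep}(w)=\inf\{\nu(\zeta\cdot v\ge0):\ \zeta\in\mathbb R^N\setminus\{0\},\ \zeta\cdot w\ge0\}.$$

This is the fraction of the version space that agrees with $w$ on the least favorable real input. The center of a spherical cap, or of any region with a center of symmetry, has depth $1/2$. Grünbaum's inequality states that a log-concave probability measure gives mass at least $1/e$ to every closed half-space containing its mean [20]. So $\mathrm{dep}(b)\ge1/e$ for every training set.

**Theorem 5.** *For every $\varepsilon>0$, w.h.p.*

$$\frac1e\le\mathrm{dep}(b)\le\sup_{|w|=1}\mathrm{dep}(w)\le\frac1e\Big(1+\frac{1+\varepsilon}{4q\ln N}\Big).$$

*Proof.* Fix a small $\delta>0$ and let $\kappa=A/\sqrt{2(1-\delta)\ell}$, so that $PF(\kappa)=N^{\delta-o(1)}$. By (9) with $k=1,2$, w.h.p. at least $N^{\delta/2}$ patterns have $\gamma_\mu\le\kappa$.

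Let $w$ have depth at least $1/e$. Write $w=b\cos\theta+b'\sin\theta$, with $b'$ a unit vector orthogonal to $b$ and $0\le\theta\le\pi$. The input $\zeta=b'\cos\theta-b\sin\theta$ is orthogonal to $w$, so (6) gives

$$1/e\le e^{-|m|^2\sin^2\theta/2}.$$

The input $\zeta=w$ excludes $\theta$ close to $\pi$. Thus $\theta=O(N^{-1/2})$ and $|X(w-b)|=O(1)$. Among the patterns with $\gamma_\mu\le\kappa$, there is then one with $x_\mu\cdot w=\gamma_\mu+O(N^{-\delta/4})$. By (2) and (15), $y=-z_\mu$ is positive and satisfies $y^2\ge[2-o(1)](1-\delta)q\ell$.

Take the input $\zeta=x_\mu-(x_\mu\cdot w)w$, which is nonzero and orthogonal to $w$. Outside a set of $\nu$-measure $e^{-c\ell^2}$, we have $w\cdot v=|m|+O(\ell)$. There, $\zeta\cdot v\ge0$ implies $x_\mu\cdot v/\sqrt N\ge h_\mu-N^{-c}$. Equations (11) and (12) give

$$\mathrm{dep}(w)\le\frac{H(y+B(-y))}{H(y)}+O(N^{-c}).$$

Finally, (2) and $GB=1-B'$ give

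$$\ln\frac{H(y+B(-y))}{H(y)}=-\int_0^{B(-y)}G(-y-s)\,ds=-1+\frac1{2y^2}+O(y^{-4}).$$

All these estimates are uniform in $w$. Choosing $\delta$ small proves the claim. ∎

## IV. CONCLUSION

We have quantified the observation of Buhot, Torres Moreno and Gordon that the optimal student lies near the boundary of the version space. At fixed $\alpha$, its margin vanishes like $A/\sqrt{2\ln N}$. The limit law is the same for the barycenter and for the minimizer of the optimal cost, and it is the same for binary and Gaussian patterns. Every student that matches the Bayesian error to order $1/N$ is asymptotically at least this close to the boundary.

The faces nearest to the barycenter belong to the examples that were least expected given the others. Along their normals, the mass of the version space decays almost exponentially, as it does in a high-dimensional simplex. Measured by half-space depth, the version space is asymptotically as asymmetric as a convex set can be, which confirms the suggestion of [5].

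Our estimates are not uniform in $\alpha$. It would be interesting to extend them to $P\gg N$, where for Gaussian patterns the version space approaches the zero cell of a Poisson hyperplane tessellation. We also do not know whether the $1/\ln N$ correction in Theorem 5 is sharp.
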